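# Team Simulation of Probabilistic Inference with Anomalies

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitt proved that a class of recursive functions which is BC-identifiable with probability, or with frequency, $p>1/(n+1)$ is BC-identifiable by a team of $n$ deterministic machines. We extend this theorem to hypotheses with $a$ anomalies. A probabilistic machine can still be replaced by a team of $n$ machines, which make at most $72a$ anomalies. This bound does not depend on $n$ or $p$, and no constant below 3 can replace 72. For frequency identification we find the optimal number of anomalies exactly. If $n=\lfloor 1/p\rfloor$ and $p\le 2/3$, it is $\lfloor a(2/p-n)\rfloor$, which grows linearly with $n$. Thus probability and frequency, equivalent for exact hypotheses, are separated by an unbounded factor once an anomaly is allowed.

## 1. Introduction

### 1.1. Overview

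An inductive inference machine (IIM) reads the values of a total recursive function $f$ and guesses programs for it. It BC-identifies $f$ if almost all its guesses compute $f$. It $\mathrm{BC}^a$-identifies $f$ if almost all its guesses compute $f$ except on at most $a$ arguments, called anomalies. One may weaken either requirement by asking for success with probability $p$, for a fraction $p$ of acceptable guesses, or for success by one member of a team.

Pitt [10, 11] showed that without anomalies these relaxations agree. If $1/(n+1)<p\le 1/n$, then
$$\mathrm{BC}_{\rm prob}(p)=\mathrm{BC}_{\rm freq}(p)=\mathrm{BC}_{\rm team}(n).$$
He proved the same for EX-identification with any number of anomalies, and conjectured it for $\mathrm{BC}^a$ [10, Section 6]. The difficulty with $\mathrm{BC}^a$ is that anomalies move from guess to guess, so a program combining many guesses can inherit errors from all of them.

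We keep Pitt's team size $n=\lfloor1/p\rfloor$ and ask how many anomalies the team needs. Call the answers $b_{\rm prob}(a,p)$ and $b_{\rm freq}(a,p)$. The conjecture would make both equal to $a$. This is false, but for probability it is true up to an absolute constant. Our main theorem is
$$b_{\rm prob}(a,p)\le 72a\qquad\text{for all } a \text{ and } p.$$
The case $a=0$ is Pitt's simulation theorem. For $a\ge1$ a multiplicative loss is unavoidable. At least $6a/5$ anomalies are needed for every $p\le1/6$, and for every $n$ at least $3a-1$ are needed just above $1/(n+1)$. We do not determine the best constant.

For frequency there is no such constant, and we obtain the exact value:
$$b_{\rm freq}(a,p)=\begin{cases}\lfloor a(2/p-n)\rfloor & \text{if } p\le 2/3,\\ \lfloor ap/(2p-1)\rfloor&\text{if } p>2/3.\end{cases}$$

Anomalies were studied by Case and Smith [2], teams by Smith [14], and frequency identification by Podnieks [13]. Apart from Pitt's work, the closest results are Daley's tradeoffs between anomalies and the size of deterministic BC teams [3], and the tradeoffs involving probability due to Pitt and Smith [12]. Kinber and Zeugmann [7] related one-sided probabilistic inference to reliable frequency identification, and Jain and Sharma [6] studied when teams can be aggregated under other criteria. See [1] for a survey. We know of no published bound on $b_{\rm prob}$ or $b_{\rm freq}$ for $a\ge1$.

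Several devices below are borrowed. Combining unrefuted programs goes back to [2], and waiting for a recurring amount of error to be exposed comes from [3, 10]. The queue in Section 3.3 resembles Pitt's queue for $\mathrm{EX}^*$, and is a latest appearance record in the sense of [5]. Section 3.2 uses exponential weights, as in [8].

### 1.2. Notation

Fix an acceptable numbering $\langle\phi_g\rangle$ of the partial recursive functions [9]. We write $f[t]$ for $f(0),\dots,f(t-1)$, and $\subset$ for proper containment. "Almost all" natural numbers means all but finitely many.

The following notions are relative to $f$ and $a$. A program $g$ is an *$a$-variant* if $\phi_g(x)=f(x)$ for all but at most $a$ arguments. An *error* of $g$ is an argument at which $\phi_g$ is defined and differs from $f$. Let $\mathrm{err}(g)\le\infty$ be the number of errors, and $\mathrm{err}_s(g)$ the number of errors $x<s$ found in $s$ steps each. We call $g$ *alive* if $\mathrm{err}(g)\le a$, *dead* otherwise, and *alive at $s$* if $\mathrm{err}_s(g)\le a$.

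Put $\psi(e)=e$ for $e\le a$ and $\psi(e)=2a$ for $e>a$. This function is nondecreasing, and
$$\psi(e+d)\ge\psi(e)+d\qquad\text{whenever } e,d\le a.\tag{1}$$

Let $S$ be a finite nonempty list of programs. On input $x\ge s$, the program $\mathrm{VOTE}(S,s)$ runs all of them, and outputs their common value if they all halt and agree. In every other case, including $x<s$, it diverges. Thus
$$\mathrm{err}(g)\ge \mathrm{err}_s(g)+\mathrm{err}(\mathrm{VOTE}(S,s))\qquad\text{for } g\in S.\tag{2}$$
If $S$ consists of $a$-variants, then $\mathrm{VOTE}(S,s)$ halts on almost all inputs.

### 1.3. Preliminary Definitions

We use identification in the limit [4] with the conventions of [10]. Values arrive in their natural order. The $t$-th guess $g_t(\omega)$ of a probabilistic IIM is computed from $f$ and the first $t$ bits of a fair coin sequence $\omega$. Throughout, $0<p\le1$.

**Definition 1:** Let $U$ be a set of total recursive functions.

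- $U\in\mathrm{BC}^a_{\rm team}(n)$ if there are $n$ IIMs such that, for each $f\in U$, almost all guesses of one of them are $a$-variants.
- $U\in\mathrm{BC}^a_{\rm prob}(p)$ if there is a probabilistic IIM such that, for each $f\in U$, with probability at least $p$ almost all its guesses are $a$-variants.
- $U\in\mathrm{BC}^a_{\rm freq}(p)$ if there is an IIM such that, for each $f\in U$, the fraction of $a$-variants among its first $t$ guesses has lower limit at least $p$.

**Definition 2:** $b_{\rm prob}(a,p)$ is the least $b$ with $\mathrm{BC}^a_{\rm prob}(p)\subseteq\mathrm{BC}^b_{\rm team}(\lfloor1/p\rfloor)$. The number $b_{\rm freq}(a,p)$ is defined likewise.

For $p\le1/n$ we have
$$\mathrm{BC}^a_{\rm team}(n)\subseteq\mathrm{BC}^a_{\rm prob}(p)\subseteq\mathrm{BC}^a_{\rm freq}(p).\tag{3}$$
For the first containment, choose a member at random. For the second, output the list of all $2^t$ possible $t$-th guesses $t$ times over, for $t=1,2,\dots$. By Fatou's lemma, the fraction of $a$-variants in these lists has lower limit at least $p$. An unfinished copy of a list is a vanishing fraction of the output.

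## 2. Combining Programs with Anomalies

Our team members will collect many partial programs, each with a number $\ell$. This number says how many disagreements with earlier answers are tolerated when that program is consulted.

**Definition 3:** A *$b$-enumerator* is an algorithm which reads $f$ and lists pairs $(g,\ell)$, where $g$ is a program and $\ell\in\{0,\dots,b\}$. It is *adequate* for $f$ if it lists a pair $(g^*,\ell^*)$ such that

1. $g^*$ halts on almost all inputs and has no errors;
2. all but finitely many listed pairs satisfy $\mathrm{err}(g)=0$ or $\ell+\mathrm{err}(g)\le\ell^*$.

**Lemma 4:** For every $b$-enumerator there is an IIM which $\mathrm{BC}^b$-identifies every function for which the enumerator is adequate.

**Proof:** Given $f[t]$, run the enumerator for $t$ steps on these data, and let $P_t$ contain the listed pairs with $\mathrm{err}_t(g)=0$. Output a program for the following function $h$. For $x<t$, let $h(x)=f(x)$. For $x\ge t$, first compute $h$ on $[t,x)$. Then search for $(g,\ell)\in P_t$ such that $\phi_g$ is defined on $[t,x]$ and differs from $h$ at no more than $\ell$ points of $[t,x)$. Set $h(x)=\phi_g(x)$ for the first pair found.

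The finitely many exceptions to condition 2 have errors, so they are eventually discarded. Hence for large $t$ the set $P_t$ contains no exception, it contains $(g^*,\ell^*)$, and $g^*$ halts on every $x\ge t$.

For such $t$, suppose inductively that $h$ is defined on $[t,x)$ with at most $\ell^*$ errors. Then $(g^*,\ell^*)$ qualifies, so the search at $x$ ends with some $(g,\ell)$. If $\phi_g(x)=f(x)$, there is no new error. Otherwise $\mathrm{err}(g)>0$, and $h$ has at most $\ell+\mathrm{err}(g)\le\ell^*$ errors on $[t,x]$. So $h$ is total and has at most $\ell^*\le b$ errors. □

## 3. Team Simulation of Probabilistic IIMs

**Theorem 5:** For all $a\ge0$, $n\ge1$ and $p>1/(n+1)$,
$$\mathrm{BC}^a_{\rm prob}(p)\subseteq\mathrm{BC}^{72a}_{\rm team}(n).$$

The case $a=0$ is [10, Theorem 21], so assume $a\ge1$.

The idea is to cut the computation tree into $n+1$ blocks, with the most trustworthy paths first. An error in a vote taken across blocks is also an error of the voters, and each block can absorb only $O(a)$ errors on average. We must divide this total of $O(an)$ evenly among the team. The constraint is that member $c$ may only use votes involving one of the first $c$ blocks. This constraint lets a member begin a new task at a cost of just $a$.

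### 3.1. Ordering the Computation Tree

Fix a probabilistic IIM and a function $f$ on which it succeeds with probability at least $p$. Call $\omega$ *safe* if $g_t(\omega)$ is alive for almost all $t$, and let $W$ be the probability of this event. Every successful path is safe.

Let $\kappa_t(\omega)$ be the largest $t'\le t$ such that $g_{t'}(\omega)$ is not alive at $t$, or 0 if there is none. Sort the coin strings of length $t$ by increasing $\kappa_t$, breaking ties lexicographically. Replace each string by $n+1$ consecutive copies of its $t$-th guess. Cut the resulting list into consecutive *blocks* $B^t_1,\dots,B^t_{n+1}$ of $2^t$ entries each. Give each entry *mass* $2^{-t}$, so that each block has mass 1.

**Lemma 6:**

1. If $j<(n+1)W$, the mass of the dead entries of $B^t_j$ tends to 0.
2. There are $\gamma_1,\dots,\gamma_{n+1}\in[0,1]$, with sum at least $(n+1)p$, such that the mass of the $a$-variants in $B_j^t$ has lower limit at least $\gamma_j$. Moreover, $\gamma_j>0$ implies $j-1<(n+1)W$.

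**Proof:** The numbers $\kappa_t(\omega)$ increase to a limit $\kappa(\omega)$, finite exactly when $\omega$ is safe. Let $r_t(\omega)$ be the fraction of strings of length $t$ which precede the prefix of $\omega$. If $\omega$ is unsafe, every safe path eventually precedes it, so $\liminf r_t(\omega)\ge W$. For $j<(n+1)W$, then, each path contributes a dead entry to $B^t_j$ only finitely often. Bounded convergence gives part 1.

If $\omega$ is safe, its comparison with any other path stabilizes. So $r_t(\omega)$ tends to the probability $r(\omega)\le W$ of the paths preceding $\omega$ when sorted by $\kappa$ and then lexicographically. On each set $\{\kappa=i\}$, the function $r$ is a constant plus the distribution function of the coin measure restricted to that set. This measure has no atoms, so $r$ takes any given value with probability 0.

Hence, with probability 1, a safe path satisfies $j-1<(n+1)r(\omega)<j$ for some $j$. All its copies then eventually lie in $B^t_j$, and $j-1<(n+1)W$. Let $\gamma_j$ be $n+1$ times the probability of the successful paths with this $j$. Fatou's lemma gives the lower limit, and $\gamma_j\le1$ because a block has mass 1. □

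### 3.2. A Scheduling Problem

A *state* is a pair $(w,x)$ with $w\in\{0,\dots,n\}$ and $x\in[0,1]^{n+1}$. For $\alpha\le w+1$ put
$$X_\alpha=x_\alpha+\dots+x_{w+1}.$$
States arrive one at a time, starting with $w=0$, and no coordinate ever decreases.

After each arrival we may close and open *sessions*. A session consists of an integer interval $[\alpha,\beta]$ and a team member $c$, where $1\le\alpha\le\beta\le c\le w$. Its *growth* is the increase of $X_\alpha$ since it was opened. It must be closed when $w$ changes or its growth is at least 1.

**Lemma 7:** There is a rule, depending only on the states seen so far, under which the intervals of the open sessions cover $\{1,\dots,w\}$ after each state has been handled, and no member receives more than 24 sessions in all.

**Proof:** We choose the intervals first and the members afterwards. Let $K_i$ count the sessions opened so far with right endpoint at least $i$. For $i,\beta\le w$, define weights
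$$\lambda_i=(6/5)^{K_i}\,5^{-X_i}\,3^{-(w-i)},\qquad \Lambda_\beta=\lambda_1+\dots+\lambda_\beta .$$
Whenever $w$ increases, close all sessions and start COVER($w$). The call COVER(0) does nothing. For $\beta\ge1$, COVER($\beta$) repeats the following round.

> 1. Take the least $\alpha$ with $\Lambda_\alpha\ge\Lambda_\beta/3$, and open a session on $[\alpha,\beta]$.
> 2. Run COVER($\alpha-1$) until this session has growth at least 1.
> 3. Abandon that call, and close its sessions and this one.

If several rounds are due to finish at once, the outermost takes precedence. The open intervals always partition $\{1,\dots,w\}$ once a state has been handled.

*Claim.* At any moment of a call COVER($\beta$), the sum $\Lambda_\beta$ is at most $\frac43(\frac38)^m$ times its value at the start of the call, where $m$ is the increase of $X_{\beta+1}$ during the call.

We use induction on $\beta$, the case $\beta=0$ being trivial. Consider one round, finished or not. Let $y$ and $m$ now be the increases of $X_\alpha$ and $X_{\beta+1}$ during this round, so $y\ge m$. Opening the session multiplies $\lambda_1,\dots,\lambda_\beta$ by $6/5$. After that:

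- the total weight below $\alpha$ is multiplied by at most $\frac43(\frac38)^y$, by induction;
- each weight in $(\alpha,\beta]$ is multiplied by at most $5^{-m}$;
- $\lambda_\alpha$ is multiplied by $5^{-y}$, which is at most each of these two factors.

At the start of the round, at most $1/3$ of $\Lambda_\beta$ lies below $\alpha$ and at most $2/3$ lies above it. So the round multiplies $\Lambda_\beta$ by at most
$$\tfrac65\Big(\tfrac13\cdot\tfrac43\big(\tfrac38\big)^y+\tfrac23\,5^{-m}\Big)=\big(\tfrac38\big)^m\Big[\tfrac8{15}\big(\tfrac38\big)^{y-m}+\tfrac45\big(\tfrac8{15}\big)^m\Big].$$
The bracket is always at most $4/3$.

In a finished round $y\ge1$, and then the bracket is at most 1. For $m\ge1$ it is at most $24/25$. For $0\le m\le1$, replacing $y$ by 1 bounds it by a convex function of $m$ with endpoint values $1$ and $24/25$. Multiplying over the rounds proves the claim.

It follows by induction that $\Lambda_w\le2$ just after each increase of $w$, and $\Lambda_w\le8/3$ at all times. Indeed, the claim gives the second bound from the first, and an increase of $w$ by $k\ge1$ leaves total weight at most $\frac83 3^{-k}+\sum_{i<k}3^{-i}<2$.

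Put $r=w-i+1$. Since $\lambda_i<3$ and $X_i\le r+1$,
$$(6/5)^{K_i}<3^r5^{r+1}\le75^r<(6/5)^{24r}.$$
Thus $K_i<24(w-i+1)$ at all times.

Give each new session $[\alpha,\beta]$ to the least member in $[\beta,w]$ having fewer than 24 sessions. Suppose there is none. Let $i\le\beta$ be least such that members $i,\dots,w$ all have 24 sessions. Either $i=1$ or member $i-1$ has never been full. In both cases all these sessions have right endpoint at least $i$. Then $K_i\ge24(w-i+1)$, a contradiction. □

### 3.3. The Team

**Proof of Theorem 5:** Choose $\epsilon$, the reciprocal of a positive integer, with
$$(2a+2)(n+1)\epsilon\le(n+1)p-1,$$
and put $\sigma=2a(n+1)\epsilon$. Let $\Psi_j(t,s)$ be the average of $\psi(\mathrm{err}_s(g))/(2a)$ over the entries $g$ of $B^t_j$. It is nondecreasing in $s$ and reaches a final value $\Psi_j(t)\le1$.

We use finitely many *tests*.

- For $1\le j\le n$, level $t$ passes $D_j$ if for some $s$ the entries of $B_j^t$ not alive at $s$ have mass at least $\epsilon$.
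- For $1\le j\le n+1$ and $q\in\{0,\epsilon,2\epsilon,\dots,1\}$, level $t$ passes $E_{j,q}$ if $\Psi_j(t,s)\ge q$ for some $s$.

Given $f$, enumerate without repetition all *reports* "level $t$ passes test $T$", one per stage. There are infinitely many, since every level passes $E_{j,0}$.

A sequence $v$ of distinct tests determines a state. Let $w(v)$ be the largest $w\le n$ such that $D_1,\dots,D_w$ occur in $v$. Let $q_j(v)$ be the largest $q$ such that $E_{j,q}$ does not occur in $v$, or 0 if there is none. Put $x_j(v)=1-q_j(v)$.

Extending $v$ decreases no coordinate. We may therefore apply Lemma 7 to the states of the successive prefixes of $v$. Call the result the *schedule at $v$*. There are finitely many $v$, so these schedules can be stored in a table.

Define the *load* $L_c(v)$ by summing over the sessions of member $c$ in this schedule. A closed session contributes $3a$, and an open session of growth $y$ contributes $a+2ay$. Then $0\le L_c(v)\le72a$, and extending $v$ decreases no contribution.

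Each member keeps a queue of all the tests. All members use the same initial queue and the same enumeration of reports.

> **One stage of enumerator $c$**
>
> 1. Take the next report. Let $v$ be the sequence of tests ahead of its test in the queue, and move its test to the back. Choose $s$ large enough to witness all reports so far.
> 2. For each $j$, let $t_j$ be the level in the latest report of $E_{j,q_j(v)}$. If one of these tests has no report yet, end the stage.
> 3. For each session $[\alpha,\beta]$ of $c$ open at $v$, consider all choices of sets of entries $S_j\subseteq B_j^{t_j}$, for $\alpha\le j\le w(v)+1$, such that
>    - all chosen entries are alive at $s$;
>    - the masses of the $S_j$ sum to at least $1+\sigma$;
>    - some $S_j$ with $j\le\beta$ has mass at least $\epsilon$.
> 4. For each choice, list $\big(\mathrm{VOTE}(\bigcup_jS_j,s),\ 72a-\lfloor L_c(v)\rfloor\big)$.

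Each stage lists finitely many pairs. By Lemma 4, it suffices to show that one enumerator is adequate for $f$.

The tests reported finitely often eventually form a fixed front segment $v^*$ of the queue. From then on $v$ extends $v^*$. Also $v=v^*$ infinitely often, since the test just behind $v^*$ stays there until it is next reported. Put $w^*=w(v^*)$.

When $v$ extends $v^*$, each $E_{j,q_j(v)}$ is a test reported infinitely often. So the levels $t_j$ tend to infinity. At all sufficiently late stages we therefore have:

(A) For $j\le w^*$, the dead entries of $B_j^{t_j}$ have mass less than $\epsilon$.

(B) For all $j$, $\Psi_j(t_j)<q_j(v^*)+\epsilon$.

(C) For all $j$, the $a$-variants in $B_j^{t_j}$ have mass at least $\gamma_j-\epsilon$.

Let $J=\{j:\gamma_j\ge2\epsilon\}$. By the two parts of Lemma 6, $J\subseteq\{1,\dots,w^*+1\}$. Furthermore,
$$\sum_{j\in J}(\gamma_j-\epsilon)\ge(n+1)p-2(n+1)\epsilon\ge1+\sigma.\tag{4}$$
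As each $\gamma_j\le1$, the set $J$ has at least two elements, so $\min J\le w^*$. Some session open at $v^*$ contains $\min J$. Let $c$ be its member, and note that $c\le w^*$.

*Claim.* If enumerator $c$ lists a program with $d$ errors at a late stage, then $L_c(v)\ge L_c(v^*)+d$.

Let $[\alpha,\beta]$ be the session used. Some $S_j$ with $j\le\beta\le c\le w^*$ has mass at least $\epsilon$. By (A) it contains an alive program, so $d\le a$ by (2). If the session was opened after $v^*$, its contribution alone proves the claim.

Otherwise the session was already open at $v^*$, and $w(v)=w^*$. We may assume $d\ge1$. By (1), (2) and (B), for $\alpha\le j\le w^*+1$,
$$\frac d{2a}\,\mathrm{mass}(S_j)\le\Psi_j(t_j)-\Psi_j(t_j,s)<q_j(v^*)+\epsilon-q_j(v)=x_j(v)-x_j(v^*)+\epsilon.$$
Summing gives $d(1+\sigma)<2a\Delta+\sigma$, where $\Delta$ is the increase of $X_\alpha$ from $v^*$ to $v$. Hence $d<2a\Delta$, and $2a\Delta$ is the increase in this session's contribution. The claim follows.

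Put $\ell^*=72a-\lfloor L_c(v^*)\rfloor$. By the claim, every pair $(g,\ell)$ listed by $c$ at a late stage has $\ell+\mathrm{err}(g)\le\ell^*$.

Finally, take a late stage with $v=v^*$, and the session containing $\min J$. Let $S_j$ consist of the $a$-variants in $B_j^{t_j}$ for $j\in J$, and be empty otherwise. By (C) and (4), this choice is allowed. Its program halts on almost all inputs and is listed with the number $\ell^*$. By the preceding inequality it has no errors. Thus enumerator $c$ is adequate for $f$. □

## 4. Frequency Identification

A frequency machine has no paths to sort into stable blocks. We instead measure the error in its list of guesses by a single number, and divide the range of this number among the team.

**Theorem 8:** $\mathrm{BC}^a_{\rm freq}(p)\subseteq\mathrm{BC}^b_{\rm team}(n)$ in each of the following cases.

1. $b\ge a$ and $2a/p+(b+1-a)\lfloor1/p\rfloor<(n+1)(b+1)$.
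2. $n=1$, $p>1/2$ and $ap/(2p-1)<b+1$.

Choose a rational $\delta<p$ for which the relevant hypothesis still holds. A *profile* is a vector $e\in\{0,\dots,a+1\}^t$, for some $t\ge1$. Coordinate $i$ is *alive* if $e_i\le a$, and $e$ is *viable* if at least $\delta t$ coordinates are alive.

**Definition 9:** A *gauge* is a computable map $\Theta$ from viable profiles to rationals in $[0,n(b+1))$ with the following property. Suppose $e\le e'$ are viable, $S$ is a set of at least $\delta t$ coordinates alive in $e$, and $e'_i\ge\min(e_i+d,a+1)$ for $i\in S$, where $d\in\mathbf N\cup\{\infty\}$. Then $\Theta(e')\ge\Theta(e)+\min(d,b+1)$.

**Lemma 10:** If a gauge exists, then $\mathrm{BC}^a_{\rm freq}(p)\subseteq\mathrm{BC}^b_{\rm team}(n)$.

**Proof:** Let $g_1,g_2,\dots$ be the guesses of the frequency machine. Let $e^{t,s}$ have coordinates $\min(\mathrm{err}_s(g_i),a+1)$ for $i\le t$, and let $e^t$ be its final value as $s$ grows.

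Enumerator $c$ searches for viable $e^{t,s}$ with $\lfloor\Theta(e^{t,s})\rfloor=(c-1)(b+1)+\ell$ and $0\le\ell\le b$. For each, it lists $(\mathrm{VOTE}(S,s),\ell)$ for every choice $S$ of at least $\delta t$ of the first $t$ guesses, all alive at $s$.

If the frequency machine succeeds on $f$, then $e^t$ is viable for large $t$. Write
$$\limsup_t\lfloor\Theta(e^t)\rfloor=(c-1)(b+1)+\ell^*,\qquad 1\le c\le n,\quad 0\le\ell^*\le b.$$
For large $t$ and every $s$, (2) and Definition 9 show that the pairs listed by $c$ satisfy $\ell+\min(\mathrm{err}(g),b+1)\le\ell^*$. Hence $\ell+\mathrm{err}(g)\le\ell^*$.

For any fixed $t$, once $e^{t,s}=e^t$ the listed programs have no errors, by (2). So condition 2 of Definition 3 holds. For condition 1, take a large $t$ attaining the upper limit, take $s$ with $e^{t,s}=e^t$, and let $S$ consist of the $a$-variants. Now apply Lemma 4. □

**Proof of Theorem 8:** In case 1, put $N=1/\delta$. Let $D(e)$ be the number of coordinates equal to $a+1$, divided by $\delta t$. Set
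$$\Theta(e)=\frac1{\delta t}\sum_i\psi(e_i)+(b+1-a)\lfloor D(e)\rfloor.$$
If $d\le a$, the first term increases by at least $d$, by (1). If $d>a$, every coordinate of $S$ dies. The first term then increases by at least $a$, and the second by at least $b+1-a$. A viable profile has $D(e)\le N-1$, so
$$\Theta(e)\le a(2N-1)+(b+1-a)(\lfloor N\rfloor-1)<n(b+1).$$

In case 2, let $\Theta(e)$ be $\delta/(2\delta-1)$ times the least average of $e$ over a set of at least $\delta t$ alive coordinates. Then $\Theta(e)\le a\delta/(2\delta-1)<b+1$. Let $G$ attain the minimum for $e'$. It is also eligible for $e$, and
$$|G\cap S|\ge|G|-(1-\delta)t\ge|G|(2\delta-1)/\delta.$$
Since $e'_i\ge e_i+d$ on $G\cap S$, we get $\Theta(e')\ge\Theta(e)+d$. □

## 5. Limits of Team Simulation

### 5.1. A Diagonal Construction

One construction gives all our lower bounds. Fix $n$ and $b$. A label $(c,r)$ below is a request to force $r$ errors on some guess of member $c$.

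**Definition 11:** A *plan* is a finite rooted tree with edges labelled by pairs $(c,r)$, where $1\le c\le n$ and $r\ge1$. Such an edge *names* $c$. For each member $c$, every node $u$ does one of two things.

1. It *attacks* $c$: it has an outgoing edge labelled $(c,b+1)$.
2. It has an *instruction* $(e,d)$. Here $e$ is an edge labelled $(c,r)$ on the path from the root to $u$, and $d\ge1$ is the *strength*. If $d<r$, then $u$ has an outgoing edge labelled $(c,r-d)$.

There are no other edges.

Let $z$ code a team $M_1,\dots,M_n$. We may assume each $M_c$ returns a guess on every finite sequence $\tau$, by taking its latest guess within $|\tau|$ steps, with default 0.

The following process builds a sequence $\tau$. It starts with $\tau(0)=z$ and one call to the root.

> **Round $s$ of a call to node $u$** $(s=1,2,\dots)$
>
> 1. Append a position with value 0. This call *owns* the position.
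> 2. Call each child of $u$ in turn.
> 3. For each instruction $(e,d)$ of $u$, with $e$ labelled $(c,r)$, look for a position $t$ created since this call began, and at most $d$ positions $\ge t$ owned by this call, with the following property. If these positions are changed to 1, then $M_c(\tau[t])$, run for $s$ steps on each position, has at least $r$ errors against $\tau$.
> 4. At the first success, make the changes and *answer* $e$. All running calls below $e$ end, including this one, and control returns to the call at the upper end of $e$. If there is no success, begin the next round.

The root call never ends. Let $C^*$ be the deepest call that never ends.

**Lemma 12:** The process converges to a total recursive function $f_z$ which no $M_c$ $\mathrm{BC}^b$-identifies.

**Proof:** Infinitely many positions are created, and a position can change only when its owner ends. Only finitely many calls never end. Knowing them, we compute $f_z(x)$ for $x\ge1$ by returning 0 if one of them owns $x$, and otherwise waiting for the owner to end. Whenever $C^*$ has control, $\tau$ is an initial segment of $f_z$.

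Every call made by $C^*$ ends with its edge being answered. So for each outgoing edge $(c,r')$ of the node of $C^*$, infinitely many guesses of $M_c$ on $f_z$ have at least $r'$ errors. This disposes of the attacked members.

Suppose $M_c$ succeeds and has the instruction $(e,d)$, with $e$ labelled $(c,r)$. Then there are arbitrarily large $t$ such that $M_c(f_z[t])$ is a $b$-variant with at least $r-d$ errors. Now $C^*$ owns infinitely many positions, all of value 0, so this program outputs 0 on $d$ of them beyond $t$. Changing these would give it at least $r$ errors. Step 3 therefore eventually succeeds and $C^*$ ends, a contradiction. □

Thus $U=\{f_z:z\in\mathbf N\}\notin\mathrm{BC}^b_{\rm team}(n)$. We now describe machines for $U$, which simulate the process from $f(0)=z$.

The *stack of $t$* consists of the calls running when position $t$ is created. Divide an interval $[0,N)$, with $N$ rational, into equal *cells*, fine enough for all the sets used below. An *assignment* gives, for each $t$, a union of cells $S_C$ of total length 1 to calls $C$ in the stack of $t$. The set $S_C$ must be effectively determined by the time $C$ first creates a position $\ge t$. A cell *trusts* $C$ if it lies in $S_C$.

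For a cell $\omega$, let $P(t,\omega)$ be the following program. On $x<t$ it returns the datum $f(x)$. On $x\ge t$ it finds the owner of $x$. If $\omega$ trusts the owner, it returns 0. Otherwise it waits for the owner to end and returns the final value at $x$.

For large $t$, the owner of each position $\ge t$ either is $C^*$ or ends. So if $\omega$ trusts $C^*$, then $P(t,\omega)$ is total. It errs only at positions changed by trusted calls. These calls lie below $C^*$, and they answer edges below $C^*$.

Call the assignment *sound* if, for all $z$, all large $t$ and all $\omega$ trusting $C^*$, the calls trusted by $\omega$ change at most $a$ positions in total.

**Lemma 13:** If there is a sound assignment, then $U\in\mathrm{BC}^a_{\rm freq}(1/N)$. If in addition $S_C$ depends only on the node of $C$, then $U\in\mathrm{BC}^a_{\rm prob}(1/N)$.

**Proof:** For frequency, output $P(t,\omega)$ for every cell, for $t=1,2,\dots$. For probability, choose one cell uniformly by rejection sampling, and output its programs. In this case $S_{C^*}$ does not depend on $t$, so the machine succeeds whenever its cell lies in $S_{C^*}$. □

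Our plans have a common form. A node *excludes* $c$ if its instruction for $c$ is the first edge naming $c$, with strength $b+1$. There is then no child for $c$. A node *presses $c$ with strength $d$* if its instruction is the last edge naming $c$, with strength $d$; if no edge above it names $c$, it attacks $c$ instead.

Fix $m\ge1$. Nodes of depth less than $m$ are *outer*, and the rest are *inner*. An outer node excludes the members already named and attacks the others. So the first $m$ edges of a branch name distinct members $c_0,\dots,c_{m-1}$, and the edge naming $c_j$ leaves depth $j$.

### 5.2. Packings

**Definition 14:** For rational $N\ge m$, an *$(m,N)$-packing* is a sequence $(d_1,S_1),\dots,(d_k,S_k)$. Each $d_i$ is a positive integer. Each $S_i\subseteq[0,N)$ is a finite union of half-open rational intervals, of total length 1. For each $y<m$, the sum $\sum_{i:\,y\in S_i}d_i$ must be at most $a$. For each $y\ge m$, the same sum with its first term omitted must be at most $a$.

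**Lemma 15:** Suppose an $(m,N)$-packing is given.

1. If $m=1$ and $\sum d_i>b$, then $\mathrm{BC}^a_{\rm prob}(1/(N+n-1))\not\subseteq\mathrm{BC}^b_{\rm team}(n)$ for every $n\ge1$.
2. If $\sum d_i>b$, then $\mathrm{BC}^a_{\rm freq}(1/N)\not\subseteq\mathrm{BC}^b_{\rm team}(m)$.
3. If all $d_i=1$, $n\ge m-1$ and $k\ge(n-m+1)(b+1)$, then $\mathrm{BC}^a_{\rm freq}(1/N)\not\subseteq\mathrm{BC}^b_{\rm team}(n)$.

**Proof:** (Part 1) Use $n$ outer levels. The $i$-th inner node of a branch excludes $c_0,\dots,c_{n-2}$ and presses $c_{n-1}$ with strength $d_i$. Since $\sum d_i>b$, a branch has at most $k$ inner nodes. Assign $[j,j+1)$ to the outer nodes of depth $j$, and $S_i$ shifted by $n-1$ to the $i$-th inner node.

If $C^*$ has depth at most $n-2$, its cells trust no deeper call. Otherwise no call below $C^*$ carries out an exclusion, since this would end $C^*$. The $i$-th inner call then changes at most $d_i$ positions, and Definition 14 gives soundness.

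(Part 2) Use the same plan with $n=m$, and assign $S_i$ to the $i$-th inner node. The outer sets now depend on $t$. Call a cell *spoiled* once a call that it trusts has carried out an exclusion. When an outer call in the stack of $t$ first creates a position $\ge t$, give it unspoiled cells of $[0,m)$ of total length 1.

To see that this is possible, let the call have depth $j$. Exclusions carried out by calls in the stack return control to strictly decreasing depths. So far these depths lie in $[j,m-2]$. Hence the spoiled length is at most $m-1-j$.

If $C^*$ is inner, soundness follows as in part 1. If $C^*$ is outer, all deeper calls in the stack have ended when it receives its set. For a cell of this set, no trusted call carried out an exclusion. All relevant changes thus come from pressing at inner nodes, and Definition 14 bounds their number by $a$.

(Part 3) Use $m$ outer levels. Inner nodes exclude $c_0,\dots,c_{m-2}$ and press the other $n-m+1$ members with strength 1. Each of these is named at most $b+1$ times on a branch, so a branch has at most $k$ inner nodes. Use the assignment of part 2. □

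**Lemma 16:** Let $a,m\ge1$ and $0\le\theta<1$. Put $B=\lfloor a(m+2\theta)\rfloor$ if $m+2\theta\ge2$, and $B=\lfloor a/(1-\theta)\rfloor$ otherwise. For some rational $N\le m+\theta$ there is an $(m,N)$-packing with $\sum d_i=B$.

**Proof:** Lower $\theta$ until the expression inside the floor equals $B$. This preserves the case and makes $\theta$ rational. Put $N=m+\theta$ and $S_1=[0,1-\theta)\cup[m,N)$.

In the first case take $d_1=a$. Regard $[1-\theta,N)$ as a circle, of length $(B-a)/a\ge1$. Lay $B-a$ unit arcs end to end around it, each with $d_i=1$. They cover each point of the circle exactly $a$ times, which gives the packing.

In the second case $m=1$ and $\theta<1/2$. Take $d_1=B-a$, omitting this term if it is 0. Add $a$ sets with $d_i=1$. Each consists of $[1-\theta,N)$ and an arc of length $1-2\theta$, the arcs being laid end to end around $[0,1-\theta)$. They cover each point there $a(1-2\theta)/(1-\theta)=2a-B$ times. Every point below 1 thus has sum $a$, and every other point has sum $a$ after its first term is omitted. □

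### 5.3. The Probabilities $1/n$

At $p=1/n$, packings force no loss for probabilistic machines. A plan that reacts to the team does.

**Theorem 17:** Let $b\ge a\ge1$ and $h\ge1$ be integers with $h(6a-5b)\ge3$. If $n\ge2h$, then $\mathrm{BC}^a_{\rm prob}(1/n)\not\subseteq\mathrm{BC}^b_{\rm team}(n)$.

**Proof:** Put $H=ha$ and $E=h(b-a)$, so $5E+3\le H$. Use $n$ outer levels and $N=n$, assigning $[j,j+1)$ to depth $j$.

On a branch, call $c_{n-2h},\dots,c_{n-h-1}$ *senior* and $c_{n-h},\dots,c_{n-1}$ *junior*. Regard $[n-2h,n-h)$ and $[n-h,n)$ as the senior and junior circles. A *wide* inner node presses both groups with strength 1, and a *narrow* one presses only the juniors, also with strength 1. Both exclude all other members.

The sets of inner nodes consist of arcs, laid end to end on each circle as we descend the branch. Narrow nodes get only junior arcs. We shall lay length at most $H$ on each circle, so each cell lies in at most $a$ arcs.

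The inner part of a branch begins with *trials*. A trial starts at a wide node $u$, which gets an arc of length $1/2$ from each circle. If the branch leaves $u$ by an edge naming a junior, the trial is over and is called *short*. Otherwise it is *long*, and has a second, narrow node $u'$. The set of $u'$ is the junior arc of $u$ prolonged to length 1, which we count as the same arc.

Let $i$ and $k$ count the short and long trials. Stop the trials when $i=2E+2$ or $k=4E+2$. The length laid is then $i/2+k\le5E+5/2$ on the junior circle, and $(i+k)/2$ on the senior circle.

Edges leaving inner nodes have so far named juniors $i+k$ times and seniors $k$ times. Along a branch they can name each member at most $b$ times, hence each group at most $H+E$ times. We finish as follows.

- If $i=2E+2$, make all further nodes narrow. A branch has at most $H+E-i-k+1=H-(i/2+k)$ of them. This is the junior length still available.
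- If $k=4E+2$, make all further nodes wide. A branch has at most $2(H+E)-i-2k+1=2H-(i+3k/2)$ of them. This is the total length still available.

In both cases each further node can be given arcs of total length 1.

Let $\omega$ trust $C^*$. Any deeper call that it trusts is inner, so we may assume $\omega$ lies on one of the circles. If $\omega$ is senior, then $C^*$ has depth at least $n-2h$, and the inner calls trusted by $\omega$ are wide. If $\omega$ is junior, then $C^*$ has depth at least $n-h$. In either case an exclusion by a trusted deeper call would end $C^*$. So each such call changes at most one position.

In a long trial, every instruction of $u'$ refers to an edge above $u$. A change by the call at $u'$ therefore ends the call at $u$, which changes nothing. Thus each arc containing $\omega$ accounts for at most one change. The assignment is sound and depends only on nodes, so Lemmas 12 and 13 apply. □

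## 6. Relationship Between Teams, Probability and Frequency

**Theorem 18:** Let $a\ge1$, $n=\lfloor1/p\rfloor$ and $\theta=1/p-n$.

1. $b_{\rm freq}(a,p)$ equals $\lfloor a(2/p-n)\rfloor$ if $p\le2/3$, and $\lfloor ap/(2p-1)\rfloor$ if $p>2/3$.
2. $\big\lfloor a\min\{1+2\theta,\ 1/(1-\theta)\}\big\rfloor\le b_{\rm prob}(a,p)\le\min\{72a,\ b_{\rm freq}(a,p)\}$. The two bounds agree when $n=1$.
3. If $n\ge6$, then $b_{\rm prob}(a,p)\ge6a/5$.

**Proof:** In part 1, Theorem 8 gives the upper bounds. Lemma 16 with $m=n$ and Lemma 15(2) give the lower bounds. Here $n+2\theta=2/p-n$, which is at least 2 exactly when $p\le2/3$, and $1/(1-\theta)=p/(2p-1)$ when $n=1$.

In part 2, the lower bound follows from Lemma 16 with $m=1$ and Lemma 15(1). The upper bound follows from Theorem 5 and (3). Part 3 is Theorem 17 with $h=3$. □

As $p$ decreases to $1/(n+1)$, the lower bound in part 2 reaches $3a-1$. So for no $n$ can the constant in Theorem 5 be lowered below 3.

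One may also pay with team members instead of anomalies. At the frequencies $1/m$ the tradeoff is exact.

**Theorem 19:** For $b\ge a$, $\mathrm{BC}^a_{\rm freq}(1/m)\subseteq\mathrm{BC}^b_{\rm team}(n)$ if and only if $n\ge m+\lfloor am/(b+1)\rfloor$.

**Proof:** Sufficiency is Theorem 8(1). For necessity, list each of the $m$ unit intervals of $[0,m)$ exactly $a$ times, with all $d_i=1$. Apply Lemma 15(3) to this packing with $n=m-1+\lfloor am/(b+1)\rfloor$. □

**Corollary:** For every $a\ge1$ and $p\le1/73$,
$$\mathrm{BC}^a_{\rm team}(\lfloor1/p\rfloor)\subset\mathrm{BC}^a_{\rm prob}(p)\subset\mathrm{BC}^a_{\rm freq}(p).$$
Moreover, $\mathrm{BC}^1_{\rm freq}(1/n)\not\subseteq\mathrm{BC}^a_{\rm prob}(1/n)$ whenever $n>72a$.

**Proof:** The containments are (3). They are proper because $a<b_{\rm prob}(a,p)\le72a<b_{\rm freq}(a,p)$. The last statement follows from Theorem 5 and $b_{\rm freq}(1,1/n)=n$. □

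We leave open the best constant in Theorem 5, which lies between 3 and 72, and the exact range of $p$ for which probability and frequency differ.
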